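# The Worst-Case Value of Information on Word-of-Mouth in Capacity Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers who are turned away tell others, so today's capacity allocation shapes tomorrow's demand. We determine how much a firm can lose by not knowing this word-of-mouth (WoM). Market sizes are arbitrary and reputations start perfect. Customers listen to buyers of the same service and weight recent periods at least as heavily as older ones. Profit is measured before unavoidable costs. A cautious naive firm allocates myopically and increases advertising only when it can serve the resulting demand. We show that this firm is minimax optimal among all policies that do not know the WoM network. When services are substitutes for capacity, we find the exact minimax value of information for every continuous monotone demand response. For linear response it is $1/2$ of the informed firm's profit, and it tends to $1/e$ as memories lengthen. When each service requires up to $d$ resources together, the fraction that can be guaranteed under linear response is $\Theta(1/\log d)$. For a single capacity with i.i.d. market sizes and concave response, serving customers in order of margin earns a tight $1-1/e$ fraction of the optimum.

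## 1 Introduction

A firm that fails to serve a customer loses one sale and may lose many more through WoM. Dipkaya, Batun and Çavdar [1] model this feedback. They compare an *aware* firm, which understands it, with a *naive* firm, which maximizes current profit, and call the relative profit gap the value of information (VoI). In their experiments the VoI ranges from 0 to 100%.

Learning who listens to whom is expensive, so a firm would like to know in advance what this knowledge can be worth. We study the following questions:

- How large can the VoI be, over all demand patterns, memories and WoM networks?
- Is the gap caused by missing information, or could a forward-looking firm without that information close it?
- How does the answer depend on the structure of capacity and on advertising?

Our model has many services and customer segments. Reputations start perfect, WoM circulates among buyers of the same service, and old reports fade with calendar time. Our naive firm observes one precaution: it does not raise advertising if demand would then go unmet.

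We show that no policy that is ignorant of the network has a better worst case than this firm, even if it knows all future market sizes. When services are substitutes for capacity, we compute that worst case exactly. It is already approached with one service and one resource, so it does not grow with the size of the firm. When services require bundles of resources, the guarantee deteriorates logarithmically in the bundle size. Without the precaution, myopic advertising can lose almost all profit.

Section 2 reviews related work and Section 3 presents the model. Section 4 states the results, Section 5 evaluates and discusses them, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Demand that depends on past service has been studied in inventory competition [2], in retention [3], and in joint advertising and capacity planning [4]. We take the reputation dynamics and the comparison of aware and naive firms from [1].

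Two further papers are close to ours. Adelman and Mersereau [5] allocate one capacity among customers who remember their fill rates. They develop an approximate dynamic programming policy that improves on serving customers in order of margin. Theorem 6 bounds the possible improvement when the response to goodwill is concave. Calmon, Ciocan and Romero [6] study repeated network revenue management in which budgets react to service. They give conditions under which myopic policies are optimal or have parametric guarantees. Myopic matching can be arbitrarily poor when participants leave permanently [7]. We know of no earlier exact minimax value of information for fill-rate WoM.

Our main tool extends the one-sided maximal inequality of Hardy and Littlewood [8] and Riesz [9] from counting to submodular set functions. Its proof combines Lindley's recursion [10] with the Lovász extension [11]. The reduction to one resource is similar in spirit to Roughgarden's result that the price of anarchy is attained on the simplest networks [12]. The differential inequality behind Theorem 6 resembles the one in online matching [13].

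## 3 Modeling

### 3.1 Capacity

The firm offers a finite set $J$ of services in periods $t=1,\dots,N$. Feasible sales in a period form a compact convex set $X\subseteq[0,M]^J$ that contains all sufficiently small nonnegative vectors. Sales $x$ earn a continuous concave margin $\pi(x)$, with $\pi(0)=0$. The best margin under demand $D$ is
$$v(D)=\max\{\pi(x):x\in X,\ x\le D\}.$$
The function $v$ is continuous, concave and nondecreasing. We consider two kinds of technology.

**Substitutes.** Here $v$ is submodular: $v(D\vee D')+v(D\wedge D')\le v(D)+v(D')$. This holds whenever each unit of service $j$ needs just one of several eligible resources $r$, at margins $p_{jr}$, and each resource has a capacity and a convex operating cost $C_r$. Indeed, with $C_r^*$ the conjugate function, duality gives
$$v(D)=\inf\Big\{\sum_r C_r^*(y_r)-\sum_jD_j\eta_j:\ \eta_j\le0,\ \eta_j\le y_r-p_{jr}\text{ for eligible }r\Big\},$$
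and minimization over a sublattice preserves submodularity [14]; see also [15]. Constant capacity, overtime and networks of flexible servers are all included.

**Bundles of size $d$.** Here $\pi(x)=\sum_jp_jx_j$ and $X=\{x\ge0:\sum_ja_{rj}x_j\le S_r\text{ for all }r\}$, with $p_j,S_r>0$ and $a_{rj}\ge0$. Each service has $a_{rj}>0$ for at least one and at most $d$ resources.

### 3.2 WoM and Demand

There are finitely many customer segments. Segment $g$ buys service $j(g)$ and has size $\Lambda_{gt}\ge0$ in period $t$. Its fill rate $F_{gt}$ is the served fraction of its demand. We set $F_{gt}=1$ if that demand is zero or if $t\le0$.

The *network* is a stochastic matrix $W$, where $W_{gg'}$ is the attention that $g$ pays to $g'$. We require $W_{gg'}=0$ unless $j(g)=j(g')$. The *memory* of $g$ in period $t$ is a sequence of weights on past periods with
$$k_{gt}(1)\ge k_{gt}(2)\ge\dots\ge0,\qquad \sum_sk_{gt}(s)\le1.\tag{1}$$
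Exponential smoothing, moving averages and lifetime averages all satisfy (1).

The firm chooses advertising $A_t\in\{L,H\}$, where $0\le L<H\le1$, and $\alpha>0$ is the resistance to advertising. A segment's *distrust*, which is one minus the post-advertisement reputation, is
$$z_{gt}=\sum_{s=1}^{t-1}k_{gt}(s)\prod_{\tau=t-s+1}^{t}(1-A_\tau^\alpha)\sum_{g'}W_{gg'}(1-F_{g',t-s}).$$
Its demand is $\Lambda_{gt}(1-\ell(z_{gt}))$. The *response* $\ell:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\ell(0)=0$. Total profit is
$$\Pi=\sum_t\big[\pi(x_t)-c_A(A_t-L)\big],\qquad c_A\ge0.$$
We omit unavoidable costs, since subtracting them can inflate any positive gap to 100%.

The dynamics of [1] with perfect initial reputation correspond to one segment with
$$k(s)=w(1-w)^{s-1},\qquad \ell(z)=\min\Big\{1,\frac{\kappa z}{1-z}\Big\},\qquad \kappa=\frac{u+p}{m-u-p}.\tag{2}$$
Here $w$ is the WoM weight, $p$ the price, $u$ the reservation utility and $m$ the monetary value of reputation. The only difference is that [1] suspends the WoM update when demand is zero, whereas our memories keep fading.

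### 3.3 Firms and the Value of Information

The **aware firm** knows all data and earns the optimal profit $\Pi^{\rm aw}$.

An **uninformed policy** knows all data except $W$, including future sizes. In each period it observes the distrust of every segment whose current size is positive. It may randomize.

The **cautious naive firm** chooses sales to maximize the current margin. It divides each service among segments by any rule that does not use $W$. It may choose $H$ only if this does not lower current profit and it then serves all demand. Always choosing $L$ is one such rule. Its profit is $\Pi^{\rm nv}$.

Let $\Lambda_t\in\mathbb R^J_+$ be the vector of total sizes by service, and put $Y_t=v(\Lambda_t)$ and $Y=\sum_tY_t$. Then $0\le\Pi^{\rm nv}\le\Pi^{\rm aw}\le Y$.

A *family* $\mathcal C$ of markets is specified by a response and by the allowed technologies, memories and values of $L^\alpha$. The horizon, segments, sizes, network and advertising cost are unrestricted. Define
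$$\mathrm{VoI}(\mathcal C)=\inf_{P\text{ uninformed}}\ \sup_{\text{markets in }\mathcal C}\Big(1-\frac{\mathbb E\,\Pi^P}{\Pi^{\rm aw}}\Big).$$
A relative loss with zero denominator counts as zero.

## 4 Analysis

### 4.1 Optimality of the Cautious Naive Firm

**Theorem 1.** *For every family $\mathcal C$,*
$$\mathrm{VoI}(\mathcal C)=\sup_{\mathcal C}\Big(1-\frac{\Pi^{\rm nv}}{\Pi^{\rm aw}}\Big)=\sup_{\mathcal C}\Big(1-\frac{\Pi^{\rm nv}}{Y}\Big).$$

The proof is in Appendix B. Planning ahead does not improve the worst case unless the firm also has information on the network.

### 4.2 Substitutes

The next theorem is our main result.

**Theorem 2.** *Let $\mathcal C_w$ consist of all markets with substitutes, response $\ell$, and memories satisfying (1) and $k_{gt}(1)\le w$. Then*
$$\mathrm{VoI}(\mathcal C_1)=\sup_{n\ge1}\ \frac1{n+1}\sum_{s=1}^n\ell(1/s).\tag{3}$$
*Moreover, for every $w\in(0,1]$,*
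$$V_0\le \mathrm{VoI}(\mathcal C_w)\le V_0+w,\qquad\text{where}\quad V_0=\sup_{0<q\le1}\ q\int_q^1\frac{\ell(z)}{z^2}\,dz.\tag{4}$$

The proof is in Appendix D. For $\ell(z)=z$, formula (3) equals $1/2$ and $V_0=\max_q q\ln(1/q)=1/e$. The upper bounds hold for every horizon and every sequence of sizes, so they also hold for random sizes.

The difficulty is that one shortage can be charged to the firm several times, by segments with different memories and on different resources. The following inequality controls this. Given sets $B_1,\dots,B_N\subseteq J$, with $B_s=\emptyset$ for $s\le0$, define
$$U_t(\lambda)=\big\{j:\ \#\{s\in(t-n,t]:j\in B_s\}>\lambda n\ \text{ for some integer }n\ge1\big\}.$$

**Lemma 3.** *Let $f:2^J\to\mathbb R$ be nondecreasing and submodular with $f(\emptyset)=0$. For $0<\lambda<1$,*
$$\sum_tf(U_t(\lambda))\le\frac1\lambda\sum_tf(B_t),\qquad \sum_tf\big(B_t\cup U_{t-1}(\lambda)\big)\le\Big\lceil\frac1\lambda\Big\rceil\sum_tf(B_t).$$

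The lemma is proved in Appendix C. When all customers share the memory used in [1], we can also account exactly for the WoM weight and the base level of advertising.

**Theorem 4.** *Consider all markets with substitutes, response $\ell$, common memory $k(s)=w(1-w)^{s-1}$ with $0<w\le1$, and fixed $b=1-L^\alpha$. Their VoI is*
$$\theta=\sup_{N,\ \sigma\in\{0,1\}^N}\frac1N\sum_{t=1}^N(1-\sigma_t)\ell(\zeta_t),\qquad \zeta_1=0,\quad \zeta_{t+1}=b\big((1-w)\zeta_t+w\sigma_t\big).$$
*In particular:*

*(i) If $\ell(z)=z$, then $\displaystyle\theta=\frac{bw}{2\,(1-b^2(1-w)^2)}$.*

*(ii) If $b=1$, then $\theta\to\max_z(1-z)\ell(z)$ as $w\to0$. For the response in (2), this limit is $(u+p)/m$.*

The proof is in Appendix E.

### 4.3 Bundles

Without substitutability there is no constant guarantee.

**Theorem 5.** *Let $\ell$ be Lipschitz with $\ell(1)=1$. Let $\mathcal B_d$ consist of all markets with bundles of size $d$, response $\ell$ and memories satisfying (1). There are constants $c_1,c_2>0$, depending only on $\ell$, such that*
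$$\frac{c_1}{\ln 2d}\le1-\mathrm{VoI}(\mathcal B_d)\le\frac{c_2}{\ln 2d}.$$

The proof is in Appendix F.

### 4.4 Stationary Demand

We next consider a setting like that of [5], in which customers remember their own fill rates. The condition $\ell_j(z)\le z$ below holds whenever demand is a nonnegative, increasing, concave function of reputation.

**Theorem 6.** *Suppose there is one capacity, one segment per service, and unit margins $p_1\ge\dots\ge p_n\ge0$, with the cautious naive firm serving in this order. Let the vectors $\Lambda_t$ be i.i.d., with arbitrary dependence among their coordinates. Let segment $j$ have its own response $\ell_j(z)\le z$ and a time-independent memory $k_j\ge0$ of total weight at most one, not necessarily monotone. Then for every $N$,*
$$\mathbb E\,\Pi^{\rm nv}\ge(1-1/e)\,\mathbb E\,Y.$$
*The constant cannot be improved, even if $\mathbb E\,Y$ is replaced by the optimal expected profit of a nonanticipating policy.*

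The proof is in Appendix G.

### 4.5 Advertising

The naive firm of [1] chooses $H$ whenever it raises current profit. The precaution that we added cannot be dropped.

**Proposition 7.** *In the constant-capacity model of [1], with perfect initial reputation and demand that never vanishes, that firm can earn an arbitrarily small fraction of $\Pi^{\rm aw}$.*

The proof is in Appendix H.

## 5 Numerical Values and Discussion

For the response in (2), substituting $x=(1-q)/q$ in (4) gives
$$V_0=\max_{x\ge0}\frac1{1+x}\int_0^x\min(1,\kappa/s)\,ds.$$
The first-order condition shows that $V_0$ is the root of $V=\kappa\ln(1/V)$. Table 1 evaluates the formulas.

**Table 1.** Minimax VoI for substitutes, with $L=0$.

| Response | All memories (3) | Long memories, $V_0$ | Common exponential memory, $w\to0$ |
|---|---|---|---|
| Linear | 50.0% | 36.8% | 25% |
| (2) with $(u+p)/m=0.2$ | 50.0% | 30.1% | 20% |
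| (2) with $(u+p)/m=0.5$ | 66.7% | 56.7% | 50% |
| (2) with $(u+p)/m=0.8$ | 83.3% | 81.6% | 80% |

### 5.1 Managerial Insights

The worst market in Theorem 2 is a crowded launch followed by customers who rely on a lifetime average rating. The aware firm protects the few early customers whose reports will be heard. An uninformed firm cannot find them in the crowd.

Steady advertising partly replaces information. With linear response and $w=0.2$, Theorem 4 gives a VoI of 27.8% when $L=0$ and about 13.6% when $L^\alpha=0.2$. Advertising into a shortage can have the opposite effect, because it produces the bad reports that make the next advertisement look necessary.

## 6 Conclusion

In the markets studied here, a myopic firm that advertises cautiously has the best possible worst case without knowledge of the WoM network. For substitutes, its worst loss is given by an explicit formula in the demand response. For bundles, its guarantee decays logarithmically. The results do not cover a poor initial reputation, memories that freeze while customers are absent, or WoM across different services.

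## References

[1] A. Dipkaya, S. Batun, B. Çavdar. Managing word-of-mouth through capacity allocation and advertisement. arXiv preprint, 2022.

[2] V. Gaur, Y.-H. Park. Asymmetric consumer learning and inventory competition. *Management Science* 53, 2007.

[3] S. Aflaki, I. Popescu. Managing retention in service relationships. *Management Science* 60, 2014.

[4] P. Afèche, M. Araghi, O. Baron. Customer acquisition, retention, and service access quality. *Manufacturing & Service Operations Management* 19, 2017.

[5] D. Adelman, A. J. Mersereau. Dynamic capacity allocation to customers who remember past service. *Management Science* 59, 2013.

[6] A. P. Calmon, F. D. Ciocan, G. Romero. Revenue management with repeated customer interactions. *Management Science* 67, 2021.

[7] D. Huttenlocher, H. Li, L. Lyu, A. Ozdaglar, J. Siderius. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

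[8] G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica* 54, 1930.

[9] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society* 7, 1932.

[10] D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48, 1952.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[12] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 2003.

[13] R. M. Karp, U. V. Vazirani, V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.

[15] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9, 1962.

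## Appendix A. Preliminaries

Follow the cautious naive firm. Let $\Pi_t$ be its profit in period $t$, and let $B_t$ be the set of services with unmet demand. Let $z_{gt}$ and $D_t\in\mathbb R_+^J$ be the distrust and demand that $A_t=L$ would produce, given the actual past. With $b=1-L^\alpha$, we have
$$\Pi_t\ge v(D_t+M1_{B_t}),\tag{5}$$
$$z_{gt}\le\sum_sk_{gt}(s)\,b^s\,1\{j(g)\in B_{t-s}\}.\tag{6}$$

If the firm chooses $H$, then $B_t=\emptyset$ and (5) is part of its rule. If it chooses $L$, the demand constraints on $B_t$ are slack at its optimal solution. Relaxing slack constraints does not change the value of a concave maximization, which gives (5). Inequality (6) holds because $g$ listens only to buyers of $j(g)$.

A sequence satisfying (1) is a mixture of the uniform distributions on $\{1,\dots,n\}$, with weights $n(k(n)-k(n+1))$ totaling at most one. This gives the *window property*: if a $k$-weighted sum of nonnegative numbers exceeds $\lambda>0$, then so does the average of the first $n$ of them, for some $n$.

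In examples we use *unresponsive* segments. These listen only to a segment of size zero, so their demand equals their size. We call $c_A$ *prohibitive* if $c_A(H-L)>N\max_X\pi$.

## Appendix B. Proof of Theorem 1

The cautious naive firm is an uninformed policy and $\Pi^{\rm aw}\le Y$. Hence the three quantities are in nondecreasing order. It remains to fix a market with $Y>0$ and show that $\mathrm{VoI}(\mathcal C)\ge1-\Pi^{\rm nv}/Y$. Let $B_t$ and $D_t$ come from this market.

Build a new market with the same technology and a prohibitive advertising cost:

- For each service $j$, add a *crowd* of $n$ unresponsive segments. Each has size $\eta$ when $j\in B_t$ and size zero otherwise.
- Replace each original segment $g$ by $N$ *followers* $(g,t)$ with the memory of $g$. Follower $(g,t)$ has size $\Lambda_{gt}$ in period $t$ and size zero otherwise.
- Let each follower listen to one member of the crowd for its service, called its *informant*. Draw the informants independently and uniformly.

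Every draw gives a market in $\mathcal C$, and these markets differ only in $W$.

*The aware firm.* Let $x_t^*$ attain the original $Y_t$. The informants' total demand $y_t$ is $O(\eta)$, uniformly in $n$ and in the draw. For fixed $\delta\in(0,1)$ and small $\eta$, we have $y_t/\delta\in X$ and hence $(1-\delta)x_t^*+y_t\in X$. The aware firm can therefore serve all informants fully, which keeps every follower's distrust at zero, and sell $(1-\delta)x^*_t$ to the followers. Given $\varepsilon\in(0,Y)$, we fix $\delta$ and $\eta$ so that it earns at least $Y-\varepsilon$.

*An uninformed policy.* Nothing observed before period $t$ depends on the informant of $(g,t)$. If $s<t$ and $j(g)\in B_s$, the crowd demands $n\eta$ and receives at most $M$. That informant's expected fill rate in period $s$ is thus at most $M/(n\eta)$.

Let $D_t'$ be the followers' demand computed from the realized fill rates with advertising $L$ throughout. As $n\to\infty$, the corresponding distrust of $(g,t)$ converges in probability to the right side of (6). So $D_t'$ converges in probability to a vector that is at most $D_t$.

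Any path that uses $H$ has negative profit. On every path, profit is therefore at most $\sum_tv(D_t'+M1_{B_t})$. By bounded convergence and (5), expected profit is at most $\Pi^{\rm nv}+\varepsilon$ for large $n$. The same bound then holds for at least one draw of $W$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix C. Proof of Lemma 3

For $Q\in\mathbb R_+^J$, the Lovász extension is
$$\hat f(Q)=\int_0^\infty f(\{j:Q_j>y\})\,dy.$$
We use the following standard facts [11]. Order $J$ in any way, and let $\Delta_j\ge0$ be the increase in $f$ when $j$ is added to its predecessors. Then $\Delta(B):=\sum_{j\in B}\Delta_j\le f(B)$ for every $B$. Also $\Delta\cdot Q\le\hat f(Q)$, with equality if $Q$ is nonincreasing along the order. In particular, $\hat f$ is subadditive.

Set $Q_0=0$, $P_t=Q_{t-1}+1_{B_t}$ and $Q_t=(P_t-\lambda)^+$. By induction,
$$Q_{jt}=\max_{n\ge0}\big(\#\{s\in(t-n,t]:j\in B_s\}-\lambda n\big).$$
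Hence $U_t(\lambda)=\{Q_t>0\}=\{P_t>\lambda\}$. Subadditivity gives
$$\int_0^\lambda f(\{P_t>y\})\,dy=\hat f(P_t)-\hat f(Q_t)\le f(B_t)+\hat f(Q_{t-1})-\hat f(Q_t).\tag{7}$$
The left side is at least $\lambda f(U_t(\lambda))$. Summing over $t$ proves the first inequality.

If $1/\lambda$ is an integer, all entries of $P_t$ are multiples of $\lambda$. The left side of (7) then equals $\lambda f(\{P_t>0\})=\lambda f(B_t\cup U_{t-1}(\lambda))$, and summing proves the second inequality. For general $\lambda$, use $U_{t-1}(\lambda)\subseteq U_{t-1}(1/\lceil1/\lambda\rceil)$. ∎

## Appendix D. Proof of Theorem 2

**Loss in one period.** Put $f(B)=v(M1_B)$. This function is nondecreasing and submodular, and $f(B_t)\le\Pi_t\le Y_t$ by (5).

For $E\subseteq J$, let $\Lambda_t^E$ be $\Lambda_t$ with its coordinates in $E$ set to zero. Consider the vectors $\Lambda_t^E+M1_{B_t}$ and $M1_{B_t\cup E}$. Their meet is $M1_{B_t}$. Their join has value at least $Y_t$, since demand above $M$ is irrelevant. Submodularity and monotonicity therefore give
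$$v(\Lambda_t^E+M1_{B_t})\ge f(B_t)+\big(Y_t-f(B_t\cup E)\big)^+.$$

Let $E_t(y)$ be the set of services having a segment with $\ell(z_{gt})>y$. Then $D_t\ge\int_0^1\Lambda_t^{E_t(y)}dy$. By (5) and Jensen's inequality,
$$Y_t-\Pi_t\le\int_0^1\Big[\min\big\{Y_t,\ f(B_t\cup E_t(y))\big\}-f(B_t)\Big]dy.\tag{8}$$

**Summing over periods.** The integrand vanishes for $y\ge\ell(1)$, so we may substitute $y=\ell(\lambda)$. Let $q=\sum_tf(B_t)/Y\in[0,1]$. Suppose that
$$\sum_tf\big(B_t\cup E_t(\ell(\lambda))\big)\le K(\lambda)\sum_tf(B_t)\qquad(0<\lambda<1).$$
A sum of minima is at most the minimum of the sums, so (8) yields
$$1-\frac{\Pi^{\rm nv}}Y\le\int_0^1\big[\min\{1,qK(\lambda)\}-q\big]\,d\ell(\lambda).\tag{9}$$
There is no loss if $q=0$, so assume $q>0$.

**Upper bound in (3).** A service in $E_t(\ell(\lambda))$ has a segment with $z_{gt}>\lambda$. By (6) and the window property, it lies in $U_{t-1}(\lambda)$. Lemma 3 allows $K(\lambda)=\lceil1/\lambda\rceil$.

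The right side of (9) is then affine in $q$ between consecutive reciprocals of integers, and it vanishes at $q=1$. Since $\lceil1/\lambda\rceil>s$ exactly when $\lambda<1/s$, its value at $q=1/(n+1)$ is
$$\frac1{n+1}\int_0^1\min\{n,\lceil1/\lambda\rceil-1\}\,d\ell(\lambda)=\frac1{n+1}\sum_{s=1}^n\ell(1/s).$$

**Upper bound in (4).** Place the weights $(w,k_{gt}(1),k_{gt}(2),\dots)/(1+w)$ on periods $t,t-1,t-2,\dots$. They satisfy (1), so the window property gives $E_t(\ell(\lambda))\subseteq U_t(\lambda/(1+w))$. The latter set also contains $B_t$. Lemma 3 therefore allows $K(\lambda)=(1+w)/\lambda$. The integrand in (9) is at most
$$w+\min\{1,q/\lambda\}-q=w+q\int_{\max(q,\lambda)}^1z^{-2}\,dz.$$
Integrating against $d\ell(\lambda)$ gives at most $w+q\int_q^1\ell(z)z^{-2}dz\le w+V_0$.

**Lower bounds.** For $\sigma\in\{0,1\}^N$, define a *test market* with one service, unit capacity, unit margin and prohibitive $c_A$. An unresponsive segment has size $\sigma_t/\varepsilon$. A second segment has size $1-\sigma_t$ and listens to the first. Then $Y=N$. As $\varepsilon\to0$, the naive firm's relative loss tends to
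$$\frac1N\sum_t(1-\sigma_t)\,\ell\Big(\sum_{s<t}k_t(s)b^s\sigma_{t-s}\Big).\tag{10}$$

Take $L=0$, and let $\sigma$ consist of $r\ge1/w$ ones followed by $n$ zeros. Let $k_t$ be uniform on the last $\max(r,t-1)$ periods. Then (10) equals
$$\frac1{r+n}\sum_{s=r}^{r+n-1}\ell(r/s).$$
For $w=r=1$, this is the expression in (3). In general it is at least
$$\frac1{r+n}\int_r^{r+n}\ell(r/s)\,ds=q\int_q^1\frac{\ell(z)}{z^2}\,dz,\qquad q=\frac r{r+n}.$$
These values of $q$ are dense in $(0,1)$. Theorem 1 now gives (3) and (4). ∎

## Appendix E. Proof of Theorem 4

The test markets (10) and Theorem 1 give $\mathrm{VoI}\ge\theta$.

**A scalar potential.** Write $T_\sigma\zeta=b((1-w)\zeta+w\sigma)$. Let $\phi(\zeta)$ be the supremum of $\sum_t[(1-\sigma_t)\ell(\zeta_t)-\theta]$ over all finite binary sequences, including the empty one, started from $\zeta_1=\zeta$. Then $\phi$ is nonnegative and nondecreasing, and $\phi(0)=0$ by the definition of $\theta$. Prefixing one symbol to a sequence, and using $T_0\zeta\le\zeta$, gives
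$$\phi(T_1\zeta)\le\phi(\zeta)+\theta,\qquad \phi(T_0\zeta)\le\phi(\zeta)-(\ell(\zeta)-\theta)^+.\tag{11}$$
In particular, $\phi$ is finite at every state reachable from zero.

**Lifting the potential.** For each service $j$, generate $\zeta_{jt}$ from the sequence $\sigma_t=1\{j\in B_t\}$. By (6), $z_{gt}\le\zeta_{j(g),t}$. Let $\Phi_t=(\phi(\zeta_{jt}))_j$, and let $f$ be as in Appendix D.

Fix $t$. Write $B=B_t$ and $E_y=\{j:\ell(\zeta_{jt})>y\}$, which contains $E_t(y)$. In (8), use the first term of the minimum for $y<\theta$ and the second for $y\ge\theta$. This gives
$$Y_t-\Pi_t\le\theta Y_t-\theta f(B)+\int_\theta^1[f(B\cup E_y)-f(B)]\,dy.\tag{12}$$

Order services by decreasing $\zeta_{j,t+1}$, breaking ties by decreasing $\zeta_{jt}$. Let $\Delta$ be the vector of marginal values for this order. Services outside $B$ are all updated by $T_0$, so those in $E_y\setminus B$ come first among them. Adding $B$ to the predecessors of such a service can only lower its marginal value. Summing these lowered values gives
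$$\Delta(E_y\setminus B)\ge f(B\cup E_y)-f(B).$$
By (11) and the facts in Appendix C,
$$\hat f(\Phi_t)-\hat f(\Phi_{t+1})\ge\Delta\cdot(\Phi_t-\Phi_{t+1})\ge-\theta f(B)+\int_\theta^1\Delta(E_y\setminus B)\,dy.$$
Together with (12), this gives $Y_t-\Pi_t\le\theta Y_t+\hat f(\Phi_t)-\hat f(\Phi_{t+1})$. Since $\Phi_1=0$, summing over $t$ proves $\mathrm{VoI}\le\theta$.

**Part (i).** Let $\rho=b(1-w)$. Extending $\sigma$ periodically into the past only increases each $\zeta_t$. For the periodic sequence, Parseval's identity gives
$$\operatorname{avg}_t\,\sigma_{t-s}(1-\sigma_t)=\tfrac12\operatorname{avg}_t(\sigma_t-\sigma_{t-s})^2=\sum_{\omega\ne0}|\hat\sigma(\omega)|^2(1-\cos s\omega).$$
Here $\sum_{\omega\ne0}|\hat\sigma(\omega)|^2$ is the variance of $\sigma$, which is at most $1/4$. Also,
$$\sum_{s\ge1}\rho^{s-1}(1-\cos s\omega)=\frac1{1-\rho}-\frac{\cos\omega-\rho}{1-2\rho\cos\omega+\rho^2}\le\frac2{1-\rho^2},$$
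because the subtracted fraction is increasing in $\cos\omega$. Since $\zeta_t=bw\sum_s\rho^{s-1}\sigma_{t-s}$, we obtain $\theta\le bw/(2(1-\rho^2))$. Long alternating sequences approach this value.

**Part (ii).** For $b=1$,
$$(1-\sigma_t)\ell(\zeta_t)=(1-\zeta_t)\ell(\zeta_t)-\ell(\zeta_t)(\zeta_{t+1}-\zeta_t)/w.$$
Let $\Psi(z)=\int_0^z\ell$. Because $|\zeta_{t+1}-\zeta_t|\le w$, the subtracted term is $[\Psi(\zeta_{t+1})-\Psi(\zeta_t)]/w+o(1)$, uniformly as $w\to0$. The differences telescope to a number in $[0,1/w]$. Hence $\theta\le\max_z(1-z)\ell(z)+o(1)$.

Conversely, the rule $\sigma_t=1\{\zeta_t<z\}$ eventually keeps $\zeta_t$ within $w$ of any given $z\in(0,1)$. Letting $N\to\infty$ in the same identity gives the matching lower bound. For (2), we have $(1-z)\ell(z)=\min(1-z,\kappa z)$, whose maximum is $\kappa/(1+\kappa)=(u+p)/m$. ∎

## Appendix F. Proof of Theorem 5

**The guarantee.** Linear programming duality gives prices $\mu_{rt}\ge0$ with
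$$\sum_rS_r\mu_{rt}\le\Pi_t,\qquad \sum_ra_{rj}\mu_{rt}\ge p_j\quad(j\in B_t).$$
When $A_t=H$ or $t\le0$, take $\mu_{rt}=0$. Choose $z_0>0$ with $\ell(z_0)=1/2$, and put $K=2d/z_0$. Let $x_t^*$ attain $Y_t$.

Call a service *damaged* in period $t$ if one of its segments has $z_{gt}>z_0$. Half of $x_t^*$, restricted to undamaged services, is feasible under $D_t$. These services therefore contribute at most $2\Pi_t$ to $Y_t$.

Say that $\tau\ge0$ *qualifies* for $(r,t)$ if the average of $\min(\mu_{rs},K\tau)$ over some window ending at $t-1$ is at least $\tau$. If $\tau$ qualifies, so does every smaller nonnegative value. Let $\mu^*_{rt}$ be the supremum of the qualifying values.

By the window property, a damaged service $j$ belongs to $B_s$ in more than a fraction $z_0$ of some window ending at $t-1$. For each resource $r$ that it uses, let $\tau_r$ be the average of $\min(\mu_{rs},p_j/a_{rj})$ over this window. Then $\sum_ra_{rj}\tau_r\ge z_0p_j$.

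Resources with $a_{rj}\tau_r<p_j/K$ contribute at most $z_0p_j/2$ to this sum. For every other resource, $K\tau_r\ge p_j/a_{rj}$, so $\tau_r$ qualifies. Thus $p_j\le(2/z_0)\sum_ra_{rj}\mu^*_{rt}$. Feasibility of $x_t^*$ now gives
$$Y_t\le2\Pi_t+\frac2{z_0}\sum_rS_r\mu_{rt}^*.\tag{13}$$

The scalar maximal inequality [8, 9] states the following. For a nonnegative sequence of total mass $A$, at most $A/\lambda$ periods end a window whose average is at least $\lambda$. If $\mu^*_{rt}>\tau$, then $\min(\mu_{rs},K\tau)1\{\mu_{rs}>\tau/2\}$ averages at least $\tau/2$ over a window ending at $t-1$. Therefore
$$\sum_t\mu_{rt}^*=\int_0^\infty\#\{t:\mu^*_{rt}>\tau\}\,d\tau\le\sum_s\int_0^{2\mu_{rs}}\frac2\tau\min(\mu_{rs},K\tau)\,d\tau=2(1+\ln2K)\sum_s\mu_{rs}.$$
Summing (13) yields $Y\le\big[2+\tfrac4{z_0}\big(1+\ln\tfrac{4d}{z_0}\big)\big]\Pi^{\rm nv}$.

**The matching example.** Let $h\ge1$ and $n=2^h$. Take binary words $\gamma^0,\dots,\gamma^{n-1}$ of length $n$, any two of which differ in exactly $n/2$ places. The rows of a Hadamard matrix provide them.

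There is a resource of unit capacity for each pair $(c,\omega)$ with $c\in\{1,\dots,n\}$ and $\omega\in\{0,1\}^h$. There are two kinds of service:

- Each resource has a *simple* service, which uses one unit of it and has margin 1.
- For $1\le i\le h$ and labels $a_1,\dots,a_i\in\{0,\dots,n-1\}$, the *bundle* $(a_1,\dots,a_i)$ has margin $n/3$. It uses one unit of each $(c,\omega)$ for which $\omega$ begins with $\gamma_c^{a_1},\dots,\gamma_c^{a_{i-1}},1-\gamma_c^{a_i}$.

No service uses more than $4^h$ resources. Each simple service has an unresponsive segment. Each bundle has an unresponsive informant and a follower who listens to it. A follower at level $i$ averages the last $n^{2(h-i)+1}$ periods. Take $L=0$ and prohibitive $c_A$.

Let $N=n^{2h}$ and write $t-1$ with $h$ digits in base $n^2$, most significant first. The labels $a_1,\dots,a_h$ of period $t$ are these digits modulo $n$. Call the $n$ resources $(c,\gamma_c^{a_1}\cdots\gamma_c^{a_h})$ *busy*. In period $t$, the following segments have size one and all others have size zero:

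- the buyers of the simple services on busy resources;
- the followers of $(a_1,\dots,a_i)$, for $i=1,\dots,h$;
- the informants of $(a_1,\dots,a_{i-1},a')$, for all $i$ and all $a'\ne a_i$.

The $h$ followers use disjoint sets of resources, none of them busy. Hence $Y_t\ge hn/3$.

Each informant that is present uses exactly $n/2$ busy resources and pays only $n/3$. Replacing any sale to it by simple services would raise the margin, so the naive firm gives it nothing.

Whenever the $i$th digit is at least $n$, the window of the current level-$i$ follower lies in a stretch where the earlier digits are constant. That window contains each value of the $i$th label equally often, so the follower's distrust is $1-1/n$. Its demand is then at most $C/n$, where $C$ is the Lipschitz constant of $\ell$. The $i$th digit is below $n$ in a fraction $1/n$ of the periods. Consequently,
$$\frac{\Pi^{\rm nv}}Y\le\frac{n+(hn/3)(1+C)/n}{hn/3}\le\frac{4+C}h.$$
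For $d\ge4$, take $h=\lfloor\log_4d\rfloor$. Smaller $d$ are covered by enlarging $c_2$. Theorem 1 completes the proof. ∎

## Appendix G. Proof of Theorem 6

**The guarantee.** Scale capacity to one. Represent segment $j$ by the interval $(j-1,j]$, and write $\Lambda_t(\xi)=\Lambda_{jt}$ and $\ell_t(\xi)=\ell_j(z_{jt})$ on it. Define the cumulative demands
$$C_t^*(\xi)=\int_0^\xi\Lambda_t,\qquad C_t(\xi)=\int_0^\xi\Lambda_t(1-\ell_t).$$
Serving in order gives $1-F_{jt}\le\int_{j-1}^j1\{C_t(\xi)>1\}\,d\xi$. This also holds when $A_t=H$, since then $F_{jt}=1$. For $\xi\in(j-1,j]$, put
$$\zeta_t(\xi)=\sum_{s<t}k_j(s)\,1\{C_{t-s}(\xi)>1\}\in[0,1].$$
This function is nondecreasing on $(j-1,j]$ and independent of $\Lambda_t$. It satisfies $\ell_j(z_{jt})\le z_{jt}\le\int_{j-1}^j\zeta_t$.

On each interval, multiply $\zeta_t$ by a factor in $[0,1]$ to obtain a function $\tilde\zeta_t$ whose integral is exactly $\ell_j(z_{jt})$. Set $\tilde C_t(\xi)=\int_0^\xi\Lambda_t(1-\tilde\zeta_t)$. Since $\tilde\zeta_t$ is nondecreasing on each interval, we have $C_t\le\tilde C_t\le C^*_t$, and $\tilde C_t=C_t$ at the integers.

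Let
$$O(\xi)=\frac1N\sum_t\mathbb E\min\{1,\tilde C_t(\xi)\},\qquad O_*(\xi)=\mathbb E\min\{1,C_1^*(\xi)\}.$$
Both functions are absolutely continuous. For almost every $\xi$,
$$\frac d{d\xi}\min\{1,\tilde C_t\}=\Lambda_t(1-\tilde\zeta_t)1\{\tilde C_t<1\}\ge(1-\zeta_t)\frac d{d\xi}\min\{1,C_t^*\}.$$
Moreover, since $k_j$ has total weight at most one,
$$\frac1N\sum_t\mathbb E\zeta_t(\xi)\le\frac1N\sum_t\mathbb P(C_t(\xi)>1)\le O(\xi).$$
Independence now gives $O'\ge(1-O)O_*'$, so $e^{O_*}(1-O)$ is nonincreasing. Since $O_*\le1$,
$$O\ge1-e^{-O_*}\ge(1-1/e)\,O_*.$$
With $p_{n+1}=0$, we have $\mathbb E\Pi^{\rm nv}\ge N\sum_j(p_j-p_{j+1})O(j)$ and $\mathbb EY=N\sum_j(p_j-p_{j+1})O_*(j)$. The guarantee follows.

**Tightness.** Take $n$ segments with strictly decreasing margins in $[1,1+1/n]$ and one-period memories. Let $\eta=n^{-2}$ and $\ell_j(z)=(1-\eta)z$. Take $L=0$ and prohibitive $c_A$. In each period a uniformly chosen segment $j_t$ has size 1, and the others have size $\eta$.

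Serving the small segments first keeps all fill rates at least $1-1/n$, and so earns at least $1-1/n$ per period.

For the naive firm, fix $N$ and let $n\to\infty$. With probability tending to one, $j_1,\dots,j_N$ are distinct, and every period is then of one of two kinds:

- If $j_t$ has distrust zero, capacity is exhausted. Earlier segments are fully served and later ones receive nothing.
- If $j_t$ has distrust one, total demand is at most $1/n$ and everyone is served. We call this period *lost*.

A period $t\ge2$ is lost exactly when period $t-1$ is not lost and $j_t>j_{t-1}$. Equivalently, the maximal increasing run of $j_1,\dots,j_t$ ending at $t$ has even length. Given distinctness, that length is at least $r$ with probability $1/r!$, for $r\le t$. As $N\to\infty$, the expected fraction of lost periods therefore tends to $\sum_{r\ge2}(-1)^r/r!=1/e$. ∎

## Appendix H. Proof of Proposition 7

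Use (2) with $\kappa=w=1$. Take unit capacity and price, $L=0$, $H=1$ and $c_A=1-2\varepsilon$, where $0<\varepsilon<1/2$. Let demand at perfect reputation be $2-\varepsilon$.

The first period has fill rate $1/(2-\varepsilon)$. After such a period, advertising $L$ gives demand and profit $\varepsilon(2-\varepsilon)$. Advertising $H$ restores perfect reputation, earns the larger profit $2\varepsilon$, and reproduces the same fill rate. The myopic firm therefore chooses $H$ in every later period and earns $1+2\varepsilon(N-1)$.

Always choosing $L$ sells one unit in every odd period and earns at least $N/2$. Demand is positive under every advertising sequence. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the claim. ∎
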